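# Asymmetry Adjusted Conformal Prediction: Distribution-Free Gains in Coverage Accuracy and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted quantile curve can make the conditional coverage of a prediction interval more accurate. We ask how much can be gained when the curve may be arbitrarily wrong. We consider $T$ i.i.d. continuous scores, a pilot curve fixed in advance, and a significance level $\alpha$ with $\alpha(T+1)$ an integer. An interval is called *safe* if it has finite-sample marginal coverage and its mean squared conditional coverage error never exceeds that of the split conformal interval. The possible gain is governed by the range $\delta$ over which the interval's lower-tail probability may vary. For $\alpha\le1/4$, $0<\delta<\alpha$ and $T\to\infty$, the largest fraction of the error that a safe interval can remove at the pilot distribution has order $\sqrt{\delta/\alpha}$, and we determine it within a factor of three. The fraction is zero when the asymmetry converges, and it can exceed 30% at $\alpha=0.1$. We also give an explicit nested rule that is safe, and strictly better at the pilot, whenever $3/(T+1)\le\alpha<1/3$.

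## 1. Introduction

A forecaster calibrates an interval on one realized history, so the relevant coverage is conditional on that history. For i.i.d. continuous scores, the conditional coverage of a split conformal interval has mean $1-\alpha$ and variance $\alpha(1-\alpha)/(T+2)$, whatever the score distribution.

Yu, Zhu and Zhu (2026) reduce calibration noise by projecting estimated quantiles onto a Cornish–Fisher curve. Their method, CQACP, then divides the miscoverage between the two tails through an asymmetry ratio chosen to minimize width. They prove a reduction in quantile mean squared error (MSE) and asymptotic conditional coverage, under smoothness assumptions and conditions on the base learner's errors. *This leaves open whether a fitted curve can improve coverage accuracy at no risk, and by how much.* There is reason for doubt. One interval has one coverage probability, and a single normal mean admits no Stein effect.

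We show that such an improvement exists and that it comes from the asymmetry ratio. Consider a left-leaning and a right-leaning conformal interval with coverage errors $\xi_L$ and $\xi_R$. Their squared errors differ by
$$(\xi_L+\xi_R)(\xi_L-\xi_R),$$
a product of two asymptotically independent factors. Comparing a noisy measurement with a fixed threshold carries information about the sign of the noise, even if the threshold is badly placed. A pilot curve supplies one threshold for each factor.

Our contributions are as follows. All concern i.i.d. scores and levels with $\alpha(T+1)$ an integer.

- **An explicit rule.** For $3/(T+1)\le\alpha<1/3$, two comparisons with the pilot give nested, valid intervals that dominate the split conformal interval over all continuous distributions (Theorem 5.1).
- **A rule of optimal order.** For $\alpha\le1/4$ and large $T$, a refined rule is exactly safe and removes a fraction of order $\sqrt{\delta/\alpha}$ of the MSE at the pilot (Theorem 5.2).
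- **A matching lower bound.** Asymptotically, no safe rule with the same asymmetry range removes three times as much. A rule whose asymmetry converges removes nothing at first order, however it smooths the quantiles (Theorem 5.3).

## 2. Background and Related Work

### 2.1. Conditional coverage of conformal intervals

The Beta law for the coverage of an order-statistic interval is due to Wilks (1941); Vovk (2012) studies it in conformal prediction. Liang et al. (2026) and Isaev et al. (2026) prove minimax lower bounds for conditional coverage error. Worst-case rates do not decide whether one rule dominates another. Hoff (2023) uses side information to reduce volume, and Bashari et al. (2025) use synthetic data while controlling coverage. We know of no earlier valid interval that dominates Wilks's interval in coverage MSE.

### 2.2. Asymmetric intervals

Xu and Xie (2023) choose the tail allocation to minimize width, and Yu et al. (2026) share one allocation across levels to obtain nesting. Wang (2026) studies asymptotic length under different allocations. We use the same degree of freedom to reduce coverage error.

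### 2.3. Improvement without loss

Brown (1988) and Yu (1989) dominate invariant estimators of a continuous distribution function by using a fixed reference point. Their target is different and carries no coverage constraint. The value of comparing with an arbitrary threshold is the idea of Cover (1987). Doing well at one point under a maximum-risk constraint was studied by Bickel (1983). Our lower bound combines the differential inequality of Hodges and Lehmann (1951) with the limit-experiment argument of Hájek (1972).

## 3. Problem Setup

Let $\varepsilon_t$ be the score of a response $Y_t$, obtained from a pre-trained increasing transformation that may depend on the past. Standardized residuals are an example. We assume that each score is independent of the past and has an unknown continuous distribution $F$. Thus the series may be dependent, but the transformation must have removed the dependence from the scores. This is a special case of the setting of Yu et al. (2026), so our lower bound also applies to methods designed for that setting.

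A *rule* maps $\varepsilon_1,\dots,\varepsilon_T$ and an independent random seed to a closed interval $\widehat C$. Its conditional coverage is $F(\widehat C)$. Put
$$p=1-\alpha,\qquad \sigma^2=\alpha p,\qquad k=p(T+1).$$
We assume that $k$ is an integer and take limits along such $T$. The risk of a rule is
$$\mathcal R(F)=\mathbb E_F\big(F(\widehat C)-p\big)^2 .$$
Every split conformal interval $I(r)=[\varepsilon_{(r)},\varepsilon_{(r+k)}]$ has risk $\mathcal R_0=\sigma^2/(T+2)$.

A rule is *valid* if $\mathbb P(\varepsilon_{T+1}\in\widehat C)\ge p$ for every exchangeable law of $T+1$ scores. It is *safe* if it is valid and $\mathcal R(F)\le\mathcal R_0$ for every continuous $F$.

The *pilot* is a continuous, strictly increasing distribution function $F_0$ with quantile function $Q_0$. For example, $Q_0$ may be a non-crossing Cornish–Fisher curve fitted on separate data. Safety is required however far $F$ is from $F_0$.

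A sequence of rules has *asymmetry range* $\delta$ if there is an interval $[a_L,a_R]\subseteq[0,\alpha]$ of length $\delta$ such that, under $F_0$,
$$\operatorname{dist}\big(F_0(\inf\widehat C),[a_L,a_R]\big)\xrightarrow{\mathbb P}0 .$$
In the notation of CQACP, $\delta/\alpha$ is the range of the asymmetry ratio. Throughout, we write
$$v=\sigma^2-\delta/2 .$$

## 4. Asymmetry Adjusted Conformal Prediction

### 4.1. Leaning toward the pilot

The first rule uses two comparisons. An outer pair of order statistics indicates whether the interval is likely to undercover. If so, the sample median indicates which lean is likely to cover more.

**Algorithm 1.** *Input:* scores, pilot $F_0$, and integers $r\ge1$ and $k\le T-2r$.

1. If $F_0(\varepsilon_{(T+1-r)})-F_0(\varepsilon_{(r)})\ge1-\frac{2r}{T+1}$, output the equal-tailed interval $I(\lfloor(T+1-k)/2\rfloor)$.
2. Otherwise, if $\varepsilon_{(\lceil T/2\rceil)}>Q_0(1/2)$, output $I(r)$.
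3. Otherwise, output $I(T+1-r-k)$.

Neither comparison depends on $k$, so the intervals are nested across levels.

### 4.2. Refinement

The median is only weakly correlated with $\xi_L-\xi_R$. Counts near the interval's endpoints are more informative, but the exact safety argument does not apply to them. The refined rule uses those counts when the sample is close to the pilot, and uses rules like Algorithm 1 elsewhere. Small changes of width cancel the cost of the transition. Appendix A.3 gives the construction.

## 5. Theoretical Analysis

We first state the finite-sample guarantee, then the optimal order of the gain. All proofs are in Appendix A.

**Theorem 5.1 (Finite-sample domination).**

(i) *If $\frac23(T+1)<k\le T-2r$, Algorithm 1 is safe and $\mathcal R(F_0)<\mathcal R_0$.*

(ii) *Fix $\alpha<1/3$ and let $r/T\to\varrho\in(0,\alpha/2)$. Let $F_T$ be continuous distributions with $\sqrt T(F_T-F_0)\to d\circ F_0$ uniformly, where $d$ is continuous on $[0,1]$. Then*
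$$
1-\frac{\mathcal R(F_T)}{\mathcal R_0}\to\frac2\pi\Big(1-\frac{2\varrho}{\alpha}\Big)\sqrt{\frac{2\varrho}{1-2\varrho}}\;\exp\Big\{-2d(\tfrac12)^2-\frac{(d(1-\varrho)-d(\varrho))^2}{4\varrho(1-2\varrho)}\Big\}.
$$

A constant fraction of the MSE is therefore removed even when the pilot has an error of order $T^{-1/2}$. For Algorithm 1 this fraction shrinks as $\alpha\to0$. The refined rule does not have this defect.

**Theorem 5.2 (Attainable gain).** *Let $\alpha\le1/4$, $0<\delta<\alpha$ and*
$$\gamma<\frac{\sqrt{2v\delta}}{\pi\sigma^2}.$$
*There is a sequence of rules with asymmetry range $\delta$ that is safe for all sufficiently large $T$ and satisfies $\limsup\mathcal R(F_0)/\mathcal R_0\le1-\gamma$.*

Safety here is exact. Beyond a threshold on $T$ that does not depend on $F$, both defining inequalities hold with no remainder. The threshold is not explicit, and we do not claim that the refined intervals are nested across levels.

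**Theorem 5.3 (Limit of improvement).** *Let $\alpha<1/2$ and $0\le\delta\le\alpha$. Consider any sequence of valid rules with asymmetry range $\delta$ and $\limsup_T\sup_F\mathcal R(F)/\mathcal R_0\le1$. Then*
$$
\liminf\frac{\mathcal R(F_0)}{\mathcal R_0}\ \ge\ 1-\frac1{\sigma^2}\Big(\frac\delta2+\min\Big\{\sqrt{\frac{2v\delta}{\mathrm e}},\ \frac v2\Big\}\Big).
$$
*For $\delta=0$ the right side equals one, and validity is not needed.*

The rules in Theorem 5.3 are otherwise arbitrary. In particular, they may refit a Cornish–Fisher curve on the calibration scores. If a width-minimizing asymmetry ratio converges, then $\delta=0$, and any first-order gain at $F_0$ forces a first-order loss elsewhere.

**Corollary 5.4.** *Let $\alpha\le1/4$ and $0<\delta<\alpha$. Let $\Gamma$ be the supremum of $1-\limsup\mathcal R(F_0)/\mathcal R_0$ over sequences that have asymmetry range $\delta$ and are safe for all large $T$. Then*
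$$
1\le\Gamma\Big/\frac{\sqrt{2v\delta}}{\pi\sigma^2}\le2.8 .
$$
*In particular, $\Gamma\asymp\sqrt{\delta/\alpha}$ with absolute constants.*

## 6. Numerical Illustration

Table 1 evaluates the formulas above; no simulation is involved. Algorithm 1 uses $\varrho=\alpha/6$, which gives $\delta=2\alpha/3$.

*Table 1.* Asymptotic reduction in coverage MSE at the pilot.

| $\alpha$ | Algorithm 1 | Bounds on $\Gamma$, $\delta=2\alpha/3$ | Bounds on $\Gamma$, $\delta=\alpha/10$ |
|---|---|---|---|
| 20% | 11.3% | 31%–71% | 15%–36% |
| 10% | 7.9% | 30%–69% | 14%–34% |
| 5% | 5.5% | 30%–68% | 14%–33% |

Leaning costs width. For Gaussian scores the cost is of order $\delta^2$, whereas the gain is of order $\sqrt\delta$. At $\alpha=10\%$ and $\delta=\alpha/10$, the refined rule removes 14% of the MSE and is asymptotically 0.12% wider than the equal-tailed interval. At $\delta=2\alpha/3$ it is 6.7% wider.

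## 7. Conclusion

For i.i.d. scores, a fitted quantile curve can improve the coverage accuracy of one conformal interval without any assumption that the curve is correct. The improvement requires an asymmetry that keeps varying, and its order is the square root of the range of variation. The exact constant in Corollary 5.4 remains open, as does exact safety for serially dependent scores.

## References

Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E., and Romano, Y. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.

Bickel, P. J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

Brown, L. D. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.*, 16:1567–1593, 1988.

Cover, T. M. Pick the largest number. In *Open Problems in Communication and Computation*, 1987.

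Hájek, J. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*, 1972.

Hodges, J. L. and Lehmann, E. L. Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*, 1951.

Hoff, P. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29, 2023.

Isaev, R., Conrad, A., Belomestny, D., Moulines, E., and Samsonov, S. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929, 2026.

Liang, J., Ren, Z., and Chen, Y. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Vovk, V. Conditional validity of inductive conformal predictors. *ACML*, 2012.

Wang, T. Asymptotic length of conformal prediction intervals under different tail allocations. arXiv:2604.25202, 2026.

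Wilks, S. S. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12:91–96, 1941.

Xu, C. and Xie, Y. Sequential predictive conformal inference for time series. *ICML*, 2023.

Yu, C., Zhu, Z., and Zhu, K. Conditional quantile adjusted conformal prediction for time series. *ICML*, 2026.

Yu, Q. Inadmissibility of the empirical distribution function in continuous invariant problems. *Ann. Statist.*, 17:1347–1359, 1989.

# A. Proof

## A.1. Deletion identities

The scores divide the line into gaps $g=0,\dots,T$, with gap $g$ between $\varepsilon_{(g)}$ and $\varepsilon_{(g+1)}$. For an interval $I$ between two fixed ranks, put
$$e_I(g)=\mathbf 1\{I\text{ contains gap }g\}-p .$$
Each rule we construct outputs such intervals $I$ with probabilities $\pi_I$ that are symmetric functions of the scores.

A *bag* is a sorted list $y_1\le y_2\le\cdots$ of $T+1$ or $T+2$ numbers. From a bag of size $T+1$ we delete $y_{g+1}$, which then lies in gap $g$ of the remaining points. From a bag of size $T+2$ we delete $y_{g+1}$ and $y_{g'+2}$, where $0\le g\le g'\le T$; these lie in gaps $g$ and $g'$. In both cases the remaining order statistics are
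$$\varepsilon_{(i)}=y_{i+n_i},\qquad n_i=\#\{\text{deleted points in gaps}<i\}.\tag{1}$$
Superscripts denote evaluation after deletion. Define
$$V=\sum_I\sum_g\pi_I^{g}\,e_I(g),\qquad S=\sum_I\sum_{g\le g'}\pi_I^{g,g'}e_I(g)e_I(g').$$

**Lemma A.1 (Reduction to bags).** *Put $S_0=(T+1)\sigma^2/2$. If $V\ge0$ for every bag, the rule is valid. For continuous $F$,*
$$\mathcal R(F)-\mathcal R_0=\mathbb E(S-S_0)\Big/\tbinom{T+2}2,$$
*where the bag consists of $T+2$ independent draws from $F$.*

*Proof.* Under exchangeability, with ties broken at random, the test score has a uniform position in the bag. Hence the coverage is at least $p+\mathbb EV/(T+1)$.

For two independent test scores $Y,Y'$,
$$\mathcal R(F)=\mathbb E\big[(\mathbf 1_{\widehat C}(Y)-p)(\mathbf 1_{\widehat C}(Y')-p)\big].$$
Their positions form a uniform pair in the bag, and $S_0/\binom{T+2}2=\mathcal R_0$. ∎

Since $e_I^2=(1-2p)e_I+\sigma^2$, every set $A$ of gaps satisfies
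$$\sum_{g\le g'\in A}e_I(g)e_I(g')=\tfrac12\big[H^2+(1-2p)H+\sigma^2|A|\big],\qquad H=\sum_{g\in A}e_I(g).\tag{2}$$
In particular, each fixed interval $I(r)$ has $V=0$ and $S=S_0$.

## A.2. Proof of Theorem 5.1

Fix a number $c$ and integers $1\le r<r'\le j\le r+k$ with $r'+k\le T$. Put $I_L=I(r)$ and $I_R=I(r')$. Let $I_C=I(r'')$ for some $r\le r''\le r'$.

A *trigger* is a $[0,1]$-valued function $a$ of the order statistics $\varepsilon_{(i)}$ with $i\le r$ or $i\ge r'+k$. It must be nondecreasing in the former and nonincreasing in the latter. The associated *pivot rule* outputs $I_C$ with probability $1-a$. Otherwise it outputs $I_L$ if $\varepsilon_{(j)}>c$, and $I_R$ if not.

**Lemma A.2 (Pivot rules are safe).** *If $|2\alpha j-r-r'|\le2p-1$, the pivot rule has $V\ge0$ and $S\le S_0$ for every bag.*

*Proof.* Put $m=r'-r$ and $b=\mathbf 1\{\varepsilon_{(j)}>c\}$. Call the gaps $r,\dots,r'+k-1$ *inner* and the others *outer*. By (1), the trigger does not depend on which inner gap a deleted point occupies. It takes its smallest value, $a_*$, when all deleted points are inner.

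The $m$ gaps of $I_L\setminus I_R$ have indices below $j$, and the $m$ gaps of $I_R\setminus I_L$ have indices at least $j$. By (1), moving a deleted point from the second group to the first cannot decrease $b$. Therefore, with any other deleted gap held fixed,
$$\sum_g b\,(e_L-e_R)(g)\ge0.\tag{3}$$

*Validity.* The three intervals contain $k$ gaps each, all inner. Hence $V=a_*\sum_gb^g(e_L-e_R)(g)\ge0$.

*Removing the trigger.* Let $\Delta(g,g')=e_L(g)e_L(g')-e_R(g)e_R(g')$. Then
$$S-S_0=\sum_{g\le g'}a\,[e_R(g)e_R(g')-e_C(g)e_C(g')]+\sum_{g\le g'}ab\,\Delta .$$
The first sum vanishes. Over pairs of inner gaps, this follows from (2). For a fixed outer gap paired with all inner gaps, it follows because $e_R$ and $e_C$ have the same inner sum. Pairs of outer gaps contribute zero.

In the second sum, pairs of outer gaps again contribute zero. For a fixed outer gap and an inner gap $g$ we have $\Delta=-p(e_L-e_R)(g)$. By (3), the sum of $b\Delta$ over such $g$ is nonpositive, so replacing $a$ by $a_*$ can only increase it. Thus
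$$S-S_0\le a_*\sum_{g\le g'}b\,\Delta.\tag{4}$$

*The pivot.* Let $N$ be the number of bag points that are at most $c$. By (1), $b=\mathbf 1\{j+n_j>N\}$. Unless $N\in\{j,j+1\}$, this is constant over deletions, and the sum in (4) vanishes because $\sum\Delta=0$.

Over the gaps $g<j$, the sums of $e_L$ and $e_R$ are $\alpha j-r$ and $\alpha j-r'$. Over $g\ge j$ they are the negatives of these. If $N=j+1$, then $b=\mathbf 1\{g,g'<j\}$, and (2) gives
$$\sum b\Delta=\tfrac m2\big[2\alpha j-r-r'-(2p-1)\big]\le0 .$$
If $N=j$, then $b=1-\mathbf 1\{g,g'\ge j\}$, and (2) gives
$$\sum b\Delta=-\tfrac m2\big[2\alpha j-r-r'+(2p-1)\big]\le0.\tag{5}$$
∎

*Proof of Theorem 5.1.* (i) Algorithm 1 is a pivot rule with $r'=T+1-r-k$ and $j=\lceil T/2\rceil$. Here $r+r'=\alpha(T+1)$, so
$$|2\alpha j-r-r'|\le\alpha<2p-1 .$$
Lemmas A.1 and A.2 give safety. The inequality in (5) is strict, and the event $\{N=j,\ a_*=1\}$ has positive probability under $F_0$. Hence $\mathcal R(F_0)<\mathcal R_0$.

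(ii) The variables $\sqrt T\{F_T(\varepsilon_{(i)})-i/(T+1)\}$, with $i/T\to u$, converge jointly to the values $B(u)$ of a Brownian bridge. Let $\xi_L,\xi_R,\xi_C$ be the increments of $B$ over the three limiting intervals, and put
$$\xi_O=B(1-\varrho)-B(\varrho),\qquad d_O=d(1-\varrho)-d(\varrho).$$
The trigger converges to $\mathbf 1\{\xi_O<d_O\}$, and $b$ converges to $\mathbf 1\{B(\frac12)>d(\frac12)\}$. The fourth central moments of the three Beta coverages are $O(T^{-2})$, so the scaled risks converge.

Given $\xi_O$, the variables $\xi_L,\xi_R,\xi_C$ have the same law. Under the reflection $B(u)\mapsto-B(1-u)$, the pair $(\xi_L+\xi_R,\xi_O)$ is even and the pair $(\xi_L-\xi_R,B(\frac12))$ is odd. The two Gaussian pairs are therefore independent, and
$$
T\mathcal R(F_T)\to\sigma^2+\mathbb E\big[(\xi_L+\xi_R)\mathbf 1\{\xi_O<d_O\}\big]\;\mathbb E\big[(\xi_L-\xi_R)\mathbf 1\{B(\tfrac12)>d(\tfrac12)\}\big].
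$$
The covariances within the two pairs are $4p\varrho$ and $\alpha-2\varrho$. Also $\operatorname{Var}\xi_O=2\varrho(1-2\varrho)$ and $\operatorname{Var}B(\frac12)=\frac14$. For centered jointly Gaussian $U,U'$,
$$\mathbb E[U\mathbf 1\{U'>z\}]=\operatorname{Cov}(U,U')f_{U'}(z),$$
where $f_{U'}$ is the density of $U'$. Substitution gives the stated limit. ∎

## A.3. Proof of Theorem 5.2

Put $a_L=(\alpha-\delta)/2$ and $a_R=(\alpha+\delta)/2$. Define six levels and their pilot quantiles:
$$(u_1,\dots,u_6)=\big(\tfrac{a_L}2,\ a_L,\ a_R,\ \tfrac12,\ a_L+p,\ a_R+p\big),\qquad c_l=Q_0(u_l).$$
For a sample or a bag, let $N_l$ count the points that are at most $c_l$, and put $x_l=(N_l-Tu_l)/\sqrt T$. For $\kappa\in\{L,R\}$, define
$$h_\kappa(u)=\big|[0,u]\cap[a_\kappa,a_\kappa+p]\big|-pu,\qquad D_\kappa=\sum_lh_\kappa(u_l)\frac{\partial}{\partial x_l}.$$
An interval has *type* $(\kappa,\eta)$ if it starts at rank $a_\kappa T+O(\sqrt T)$ and contains $k+\eta\sqrt T+O(1)$ gaps.

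**Lemma A.3 (Expansion on a bag).** *Let $I$ have type $(\kappa,\eta)$, and let $f$ be smooth on $\mathbb R^6$. Uniformly over bags with $x$ in a fixed compact set,*
$$\sum_gf(x^g)e_I(g)=\sqrt T\,(\eta-D_\kappa)f(x)+O(1),$$
$$\sum_{g\le g'}f(x^{g,g'})e_I(g)e_I(g')=\tfrac T2\big\{\sigma^2+(\eta-D_\kappa)^2\big\}f(x)+O(\sqrt T).$$

*Proof.* Let $z_g=(\mathbf 1\{y_{g+1}\le c_l\})_{l\le6}$. Then
$$x^g=x-z_g/\sqrt T,\qquad x^{g,g'}=x-(z_g+z_{g'+1})/\sqrt T .$$
We have $z_{g'+1}=z_{g'}$ for all but six indices $g'$. Replacing one by the other therefore changes the second sum by $O(\sqrt T)$. Moreover,
$$\sum_ge_I(g)=\eta\sqrt T+O(1),\qquad\sum_ge_I(g)^2=T\sigma^2+O(\sqrt T),$$
$$\sum_ge_I(g)z_{g,l}=\sum_{g<N_l}e_I(g)=Th_\kappa(u_l)+O(\sqrt T).$$
A first-order Taylor expansion gives the first claim.

Write the second sum as half the sum over all $(g,g')$ plus half the diagonal. The diagonal equals $T\sigma^2f+O(\sqrt T)$. In the full sum, expand $f$ to second order. The remainders total $T^2\cdot O(T^{-3/2})$. The three displayed identities give $T(\eta^2f-2\eta D_\kappa f+D_\kappa^2f)+O(\sqrt T)$ for the other terms. ∎

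We say that a rule has *risk density* $\mathfrak r$ and *bias density* $\mathfrak b$ if, uniformly for $x$ in compact sets,
$$S-S_0=\tfrac T2\,\mathfrak r(x)+O(\sqrt T),\qquad V=\sqrt T\,\mathfrak b(x)+O(1).$$
Both are linear under mixtures of rules.

**Coordinates.** Put $\partial_s=(D_L+D_R)/2$ and $\partial_t=(D_R-D_L)/2$. Subscripts $s,t$ will denote these derivatives. With $X_L=x_5-x_2$ and $X_R=x_6-x_3$, define
$$s=\frac{X_L+X_R}{2v},\qquad t=\frac{X_R-X_L}\delta,\qquad s'=-\frac{2x_1}{pa_L},\qquad t'=-\frac{2x_4}\delta .$$
Direct calculation gives
$$\partial_ss=\partial_ss'=\partial_tt=\partial_tt'=1,\qquad\partial_ts=\partial_ts'=\partial_st=\partial_st'=0 .$$
Let $w=x-s\,\partial_sx-t\,\partial_tx$. Then $\partial_sw=\partial_tw=0$, and $s'-s$ and $t'-t$ are linear functions of $w$.

Under $F_0$, the vector $x$ has a centered Gaussian limit with $\operatorname{Cov}(x_l,X_\kappa)=h_\kappa(u_l)$. In this limit $s$, $t$ and $w$ are independent, with $\operatorname{Var}s=1/v$ and $\operatorname{Var}t=2/\delta$.

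**Basic rules.** Fix a smooth distribution function $\Psi$ whose density is positive exactly on $(-1,1)$. For $\mu,\nu>0$, put
$$W^{\mu,\nu}(s,t)=\Psi(s/\mu)\big(\Psi(t/\nu)-\tfrac12\big).$$
Its derivatives $W_t^{\mu,\nu}$ and $W_{st}^{\mu,\nu}$ are nonnegative.

The quantity $\Psi(t'/\nu)$ is a nonincreasing function of $N_4$. For large $T$ we can therefore write
$$\Psi(t'/\nu)=\sum_jq_j\mathbf 1\{\varepsilon_{(j)}>c_4\},$$
where the probabilities $q_j=O(T^{-1/2})$ are supported on $|j-T/2|=O(\sqrt T)$.

Let $r=\lfloor a_LT\rfloor$ and $I_L=I(r)$. Let $r+r_j$ be an integer nearest to $2\alpha j$, and put $I_{R,j}=I(r_j)$. These intervals have types $(L,0)$ and $(R,0)$.

The rule $\mathsf P(\mu,\nu)$ draws $j$ from $(q_j)$ and applies the pivot rule for $I_L$ and $I_{R,j}$. Its threshold is $c_4$, its trigger is $\Psi(s'/\mu)$, and $I_C$ is chosen from the two intervals by a fair coin.

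The trigger is nonincreasing in $N_1$ and, for large $T$, vanishes when $N_1\ge r$. It is thus a nondecreasing function of $\varepsilon_{(1)},\dots,\varepsilon_{(r)}$. Also $|2\alpha j-r-r_j|\le\frac12\le2p-1$. By Lemma A.2, $\mathsf P(\mu,\nu)$ has $V\ge0$ and $S\le S_0$ on **every** bag.

**Lemma A.4 (Averaging over pivots).** *Let $f_0,f_1$ be smooth, and suppose that*
$$\varphi_j=f_0(x)+f_1(x)\mathbf 1\{\varepsilon_{(j)}>c_4\}\in[-\tfrac12,\tfrac12].$$
*Draw $j$ from $(q_j)$. Output $I_L$ with probability $\frac12+\varphi_j$, and $I_{R,j}$ otherwise. With $\varphi=f_0+f_1\Psi(t'/\nu)$, this rule has $\mathfrak r=-4\varphi_{st}$ and $\mathfrak b=2\varphi_t$.*

*Proof.* Fix a bag, and let $j_*$ be a support point of $(q_j)$ nearest to its count $N_4$. Replace each $I_{R,j}$ by $I_{R,j_*}$.

If $|j-N_4|\le2$, the two intervals differ in $O(1)$ gaps. The replacement changes $S$ by $O(T)$ and $V$ by $O(1)$, and these $j$ have total probability $O(T^{-1/2})$. For every other $j$, the indicator in $\varphi_j$ is constant over deletions. Lemma A.3 then shows that $S$ changes by $O(\sqrt T)$ and $V$ by $O(1)$.

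After the replacement, the rule selects between two fixed intervals with the smooth probabilities $\frac12\pm\varphi$. Lemma A.3 gives $\mathfrak r=(D_L^2-D_R^2)\varphi=-4\varphi_{st}$ and $\mathfrak b=(D_R-D_L)\varphi=2\varphi_t$. ∎

In particular, the lemma applies to $\mathsf P(\mu,\nu)$ with $\varphi=W^{\mu,\nu}(s',t')$.

*Proof of Theorem 5.2.* **Step 1: cutoffs.** Fix small $\tau,\lambda\in(0,\frac14)$ and put $\lambda_0=1-4\lambda$. Fix a smooth, compactly supported function $\omega(w)\in[0,1]$, and let $\Omega$ be the closed unit neighborhood of its support. Choose $K$ such that $|s'-s|,|t'-t|\le K$ whenever $w\in\Omega$.

Let $\zeta$ be smooth and $[0,1]$-valued, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $\ell>K+2$, to be chosen later, define
$$Z=\omega(w)\,\zeta(s/\ell)\,\zeta(t/\ell),\qquad W=W^{1,1}(s',t'),\qquad W^*=W^{\tau,\tau}(s,t),\qquad\Theta=W^*-W .$$
Define also the compact sets
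$$\mathcal K=\{w\in\Omega,\ |s|,|t|\le2\ell+1\},\qquad\mathcal X=\mathcal K\cap\{\min(|s|,|t|)\le K+2\}.$$
On $\mathcal K$ we have $\Theta=0$ whenever both $|s|$ and $|t|$ exceed $K+1$. Consequently $Z_{st}\Theta=0$, and the functions
$$m_L=\lambda_0(Z_s-Z_t)\Theta,\qquad m_R=-\lambda_0(Z_s+Z_t)\Theta$$
are supported in the interior of $\mathcal X$. They satisfy $|m_\kappa|\le C_0/\ell$, where $C_0$ depends only on $\zeta$.

Put $\eta=2C_0/(\lambda\ell)$. Choose a smooth $\chi\in[0,1]$ that equals one on the supports of $m_L,m_R$ and is supported in the interior of $\mathcal X$.

**Step 2: the rule.** Mix the following components, using randomness independent of the data. The densities listed include the mixture weights.

*(a) Selection, with weight $\lambda_0$.* Draw $j$ as in $\mathsf P(1,1)$. With probability $1-Z(x)$, continue as in that rule. Otherwise output $I_L$ with probability $\frac12+W^*$, and $I_{R,j}$ if not. Lemma A.4 applies with $\varphi=W+Z\Theta$ and gives
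$$\mathfrak r_a=-4\lambda_0\big[(1-Z)W_{st}+ZW^*_{st}+Z_s\Theta_t+Z_t\Theta_s\big],$$
$$\mathfrak b_a=2\lambda_0\big[(1-Z)W_t+ZW^*_t+Z_t\Theta\big].$$

*(b) Width correction, with weight $\lambda$.* Choose $\kappa\in\{L,R\}$ by a fair coin and take $I_L$ or $I_{R,\lceil T/2\rceil}$ accordingly. Move its upper endpoint by $\pm\lfloor\eta\sqrt T\rfloor$ ranks with probabilities $\frac12\big(\chi\pm\frac{2m_\kappa}{\lambda\eta}\big)$. Leave it unchanged with probability $1-\chi$. Lemma A.3 and $Z_{st}\Theta=0$ give
$$\mathfrak r_b=\lambda\eta^2\chi-2(D_Lm_L+D_Rm_R)=\lambda\eta^2\chi+4\lambda_0(Z_s\Theta_t+Z_t\Theta_s),$$
$$\mathfrak b_b=m_L+m_R=-2\lambda_0Z_t\Theta .$$

*(c) Three reserves, each with weight $\lambda$.* With $K_1=4K+4$ and $\ell_1=2(2\ell+1+K)$, use $\mathsf P(K_1,\ell_1)$, $\mathsf P(\ell_1,K_1)$ and $\mathsf P(\ell_1,\ell_1)$. Each has nonpositive risk density and nonnegative bias density.

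Every interval used starts at rank $a_LT+O(\sqrt T)$ or $a_RT+O(\sqrt T)$. The sequence therefore has asymmetry range $\delta$.

**Step 3: exact safety.** The terms containing derivatives of $Z$ cancel between (a) and (b). The only positive contribution to the risk density is then
$$\lambda\eta^2\chi\le\frac{4C_0^2}{\lambda\ell^2}\,\mathbf 1_{\mathcal X}.$$
At each point of $\mathcal X$, one of the first two reserves has $|s'|\le\mu/2$ and $|t'|\le\nu/2$. It contributes at most $-4\lambda\psi_*^2/(K_1\ell_1)$, where $\psi_*=\min_{[-1/2,1/2]}\Psi'>0$. This contribution has order $1/\ell$. Fix $\ell$ so large that it outweighs the positive term.

On $\mathcal K$, the third reserve has risk density below a negative constant and bias density above a positive constant. Hence, for some $c_*>0$, the full mixture satisfies
$$\mathfrak r\le-4\lambda_0ZW^*_{st}-c_*,\qquad\mathfrak b\ge c_*\qquad\text{on }\mathcal K.\tag{6}$$
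For large $T$, it follows that $S\le S_0$ and $V\ge0$ on every bag with $x\in\mathcal K$.

Now let $x\notin\mathcal K$. For large $T$, every deletion leaves $x$ outside the supports of $Z$ and $\chi$. Component (a) then coincides with $\mathsf P(1,1)$, and (b) is a fair choice between two fixed conformal intervals. Each component has $S\le S_0$ and $V\ge0$. Lemma A.1 proves safety.

**Step 4: the gain.** Bags outside $\mathcal K$ contribute nonpositively to $\mathcal R(F_0)-\mathcal R_0$. Lemma A.1, (6) and the central limit theorem give
$$
\limsup T\big(\mathcal R(F_0)-\mathcal R_0\big)\le-4\lambda_0\;\mathbb E\,\omega(w)\;\mathbb E\frac{\Psi'(s/\tau)}\tau\;\mathbb E\frac{\Psi'(t/\tau)}\tau .
$$
The right side does not involve $\ell$. As $\lambda,\tau\to0$ and $\omega\uparrow1$, it tends to
$$-4\sqrt{\frac v{2\pi}}\sqrt{\frac\delta{4\pi}}=-\frac{\sqrt{2v\delta}}\pi .$$
Since $T\mathcal R_0\to\sigma^2$, a suitable fixed choice of $\lambda,\tau,\omega$ proves the theorem. ∎

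## A.4. Proof of Theorem 5.3

Let $[a_L,a_R]$ be the interval in the definition of the asymmetry range. Put $C_\kappa=\{y:a_\kappa\le F_0(y)\le a_\kappa+p\}$ and
$$h=\tfrac12(\mathbf 1_{C_L}+\mathbf 1_{C_R})-p .$$
Then $\int h\,dF_0=0$ and $\int h^2\,dF_0=v>0$. Every interval $C$ of $F_0$-mass $p$ whose lower-tail probability lies in $[a_L,a_R]$ satisfies $\int_Ch\,dF_0=v$. Since $F_0(\widehat C)\to p$ in probability, we obtain
$$\int_{\widehat C}h\,dF_0\xrightarrow{\mathbb P}v\qquad\text{under }F_0.\tag{7}$$

Define
$$X_T=T^{-1/2}\sum_{i\le T}h(\varepsilon_i),\qquad E_T=\sqrt T\big(F_0(\widehat C)-p\big).$$
Both are bounded in $L^2$ under $F_0$. Pass to a subsequence that attains the limit inferior in the theorem and along which $(X_T,E_T)\Rightarrow(X,E)$. Then $X\sim N(0,v)$. Put
$$G(x)=x+\mathbb E[E\mid X=x],\qquad\beta(\theta)=\mathbb E_\theta G(X),$$
where $X\sim N(\theta,v)$ under $\mathbb E_\theta$.

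**Lemma A.5 (The risk constraint bounds the bias).** *For every $\theta$, $|\beta(\theta)|\le\sqrt{\delta/2}$. If $\delta=0$, then $G=0$ almost everywhere.*

*Proof.* Let $F_\theta$ have density $1+\theta h/(v\sqrt T)$ with respect to $F_0$. The log likelihood ratio of the sample is
$$\theta X_T/v-\theta^2/(2v)+o_{\mathbb P}(1).$$
By Le Cam's lemmas (van der Vaart, 1998, Chapter 6), these alternatives are contiguous to $F_0$. Under them, $(X_T,E_T)$ converges to the law of $(X,E)$ tilted by $\exp\{\theta X/v-\theta^2/(2v)\}$. This tilt makes $X\sim N(\theta,v)$ and preserves the conditional law of $E$ given $X$.

By (7) and contiguity, $\sqrt T(F_\theta(\widehat C)-p)=E_T+\theta+o_{\mathbb P}(1)$. The risk assumption, Fatou's lemma and Jensen's inequality give
$$\mathbb E_\theta\big(G(X)-(X-\theta)\big)^2\le\sigma^2=v+\delta/2 .$$
Thus $\beta$ is finite and smooth, with $v\beta'(\theta)=\mathbb E_\theta[(X-\theta)G(X)]$. Expanding the square yields
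$$2v\beta'(\theta)\ge\mathbb E_\theta G(X)^2-\delta/2\ge\beta(\theta)^2-\delta/2.\tag{8}$$
If $\beta(\theta_0)>\sqrt{\delta/2}$, then $\beta'\ge c\beta^2$ on $[\theta_0,\infty)$ for some $c>0$. This forces $\beta$ to blow up at a finite point, which is impossible. The same argument to the left excludes $\beta(\theta_0)<-\sqrt{\delta/2}$.

If $\delta=0$, then $\beta\equiv0$, and (8) gives $G=0$. ∎

**Lemma A.6 (Validity fixes the sign).** *If the rules are valid, then $G\ge0$ almost everywhere.*

*Proof.* Let $\psi\ge0$ be smooth, compactly supported and not identically zero. For large $T$, reweighting $F_0^{T+1}$ by $\psi\big(X_T+h(\varepsilon_{T+1})/\sqrt T\big)$ defines an exchangeable law. Validity gives
$$\mathbb E\Big[\psi\big(X_T+h(\varepsilon_{T+1})/\sqrt T\big)\big(\mathbf 1_{\widehat C}(\varepsilon_{T+1})-p\big)\Big]\ge0 .$$
Multiply by $\sqrt T$, expand $\psi$, and integrate over $\varepsilon_{T+1}$:
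$$\mathbb E[\psi(X_T)E_T]+\mathbb E\Big[\psi'(X_T)\int_{\widehat C}h\,dF_0\Big]\ge-O(T^{-1/2}).$$
By (7) and uniform integrability, $\mathbb E[\psi(X)E]+v\,\mathbb E\psi'(X)\ge0$. Gaussian integration by parts turns this into $\mathbb E[\psi(X)G(X)]\ge0$. Since $\psi$ was arbitrary, the claim follows. ∎

*Proof of Theorem 5.3.* Fatou's lemma and Jensen's inequality give
$$\liminf T\mathcal R(F_0)\ge\mathbb E_0(G-X)^2=\sigma^2-\frac\delta2-\mathbb E_0[2XG-G^2].$$
For $\delta=0$, Lemma A.5 completes the proof without validity.

Otherwise $G\ge0$ by Lemma A.6. Hence $2XG-G^2\le X_+^2$, whose expectation is $v/2$. Also, the inequality $z\le\mathrm e^{z-1}$ and Lemma A.5 give
$$
2\,\mathbb E_0[XG]\le2\sqrt v\;\mathbb E_0\big[\mathrm e^{X/\sqrt v-1}G\big]=2\sqrt{v/\mathrm e}\;\beta(\sqrt v)\le\sqrt{2v\delta/\mathrm e}.
$$
Take the smaller of the two bounds and divide by $\sigma^2$. ∎

*Proof of Corollary 5.4.* The lower bound is Theorem 5.2. Put $z=\sqrt{\delta/(2v)}$. Since $v\ge\alpha(p-\frac12)$ and $p\ge\frac34$, we have $z\le\sqrt2$. The ratio of the gain allowed by Theorem 5.3 to the gain in Theorem 5.2 is
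$$\frac\pi2\Big(z+\min\Big\{\frac2{\sqrt{\mathrm e}},\frac1{2z}\Big\}\Big).$$
On $(0,\sqrt2\,]$ this is largest at $z=\sqrt2$, where it is below $2.8$. Finally, $\sigma^2/3\le v\le\sigma^2$ and $3\alpha/4\le\sigma^2\le\alpha$, which gives $\Gamma\asymp\sqrt{\delta/\alpha}$. ∎
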